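\documentclass[letterpaper, 10pt, conference]{ieeeconf}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\title{\LARGE \bf A Short Proof of the Uniqueness Theorem for a Behavioral Multi-Target Attacker-Defender Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
We consider the security game of Abdallah, Cason, Bagchi and Sundaram, in which an attacker and a defender divide their budgets among several assets and perceive probabilities through Prelec weighting. Their main theorem asserts that the pure Nash equilibrium is unique when the attack success probabilities satisfy certain monotonicity and curvature conditions and stay below $1/e$, and the players rank the assets alike. We give a short proof that compares marginal returns on just two assets and needs no common ranking. Like the original argument, it uses a positive attack budget and strict concavity of the attacker's utility, and examples show that neither can be omitted. The defender's equilibrium investment is unique even without strict concavity. The proof also closes a gap in the original one, whose matrix condition can fail for every choice of weights.
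\end{abstract}

\section{Introduction}
The operator of a cyber-physical system must spread a limited security budget over many assets, while an adversary decides how to spread its own effort over the same assets. Simultaneous move games are a standard model of this conflict~\cite{guan,korzhyk,xu}. Such a model gives a definite prediction when its equilibrium is unique, so it is useful to know why uniqueness holds.

Abdallah, Cason, Bagchi and Sundaram~\cite{abdallah} studied a game of this kind whose players distort probabilities according to Prelec's weighting function~\cite{prelec}. Their main result~\cite[Theorem~2]{abdallah} is the uniqueness of the pure strategy Nash equilibrium (PNE), under conditions recalled below and a common ordering of the players' asset values. Their argument uses Rosen's diagonal strict concavity~\cite{rosen}: it computes second derivatives of the perceived probabilities and seeks weights that make a $2n\times 2n$ matrix negative definite, where $n$ is the number of assets. Xu and Lui~\cite{xu} had used Rosen's theorem in a related game where the players value the assets identically. When the valuations differ, however, suitable weights need not exist (Section~\ref{sec:rosen}).

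Another established approach works with the multipliers of the budget constraints. It has been used for routing over parallel links~\cite{orda} and for jamming games~\cite{altman}. Closest to our argument is the work of Korzhyk, Conitzer and Parr~\cite{korzhyk} on security games with bilinear payoffs. They describe equilibria by thresholds on marginal returns and prove that equilibria are interchangeable. Clanin and Bhattacharya~\cite[Section~2.3]{clanin} compare the thresholds of two equilibria of that game, using the fact that an increase on one target forces a decrease on another. Those results do not cover the nonlinear payoffs of~\cite{abdallah}, but we borrow from them the idea of comparing two equilibria through marginal returns and budget totals.

In this paper, we prove the theorem of~\cite{abdallah} by such a comparison. We first write each marginal return as a product of positive monotone factors. We then show that two equilibria with different defenses would produce two assets that the attacker ranks inconsistently. The uniqueness proof uses only elementary calculus, with no matrix, no choice of weights, no external uniqueness theorem and no ordering of the values. We make explicit two conditions that the statement in~\cite{abdallah} leaves tacit: the attack budget is positive, and the attacker's utility is strictly concave. Finally, we show by example that the statement is false if either is dropped.

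\section{The Multi-Target Security Game Framework}
In this section, we recall the model of~\cite{abdallah}.

\subsection{Strategic Defender and Attacker}
There are $n$ assets. If asset $i$ is compromised, the defender $\cD$ loses $L_i>0$ and the attacker $\cA$ gains $G_i>0$. With budgets $B\ge0$ and $P\ge0$, the defender and the attacker simultaneously choose investments from
\begin{align*}
X&=\{\bx\in\mathbb{R}^n_{\ge0}:\textstyle\sum_i x_i\le B\},\\
Y&=\{\by\in\mathbb{R}^n_{\ge0}:\textstyle\sum_i y_i\le P\},
\end{align*}
respectively. Asset $i$ is then compromised with probability $p_i(x_i,y_i)$.

\subsection{Probability Weighting and Utilities}
The Prelec function with parameter $\alpha\in(0,1]$ is
\[
w(q)=\exp\big[-(-\log q)^{\alpha}\big],\qquad w(0)=0.
\]
It is continuous on $[0,1]$, and it is the identity when $\alpha=1$. The two players have parameters $\alpha_\cD,\alpha_\cA\in(0,1]$, with corresponding functions $w_\cD,w_\cA$.

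\begin{definition}
In the \emph{Behavioral Multi-Target Security Game}, the defender's cost and the attacker's utility are
\begin{align*}
C_\cD(\bx,\by)&=\textstyle\sum_i L_i\,w_\cD(p_i(x_i,y_i)),\\
U_\cA(\bx,\by)&=\textstyle\sum_i G_i\,w_\cA(p_i(x_i,y_i)).
\end{align*}
A pair $(\bx,\by)$ is a PNE if $\bx$ minimizes $C_\cD(\cdot,\by)$ on $X$ and $\by$ maximizes $U_\cA(\bx,\cdot)$ on $Y$.
\end{definition}

\section{Existence of Pure Strategy Nash Equilibrium}
In this section, we determine how the players' marginal returns vary with the investments, and deduce existence. The following hypotheses are Assumption~1 of~\cite{abdallah}, together with the bound $p_i<1/e$ imposed in both theorems of that paper.

\begin{assumption}\label{ass}
Each $p=p_i$ maps $\mathbb{R}^2_{\ge0}$ into $[0,1/e)$ and satisfies the following.
\begin{itemize}
\item[(a)] $p$ is twice differentiable, $p(x,0)=0$, and $p(x,y)\to0$ as $x\to\infty$.
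\item[(b)] For $y>0$, $p$ is decreasing and log-convex in $x$.
\item[(c)] $p$ is (strictly) increasing in $y$, and concave in $y$.
\item[(d)] $p\,p_{xy}\le p_x\,p_y$, where the subscripts denote partial derivatives.
\end{itemize}
\end{assumption}

For $y>0$, part (c) gives $p>0$ and $p_y>0$. We also have $p_x<0$ there, because $\log p$ is convex in $x$ and tends to $-\infty$. Part (d) says that $(\log p)_{xy}\le0$.

We begin with two properties of the weighting function. The second is its well-known concavity below $1/e$~\cite{prelec}.

\begin{lemma}\label{lem:w}
On $(0,1/e)$, the function $q\,w'(q)$ is positive and strictly increasing. The function $w'(q)$ is nonincreasing there, and strictly decreasing if $\alpha<1$.
\end{lemma}
\begin{proof}
Put $t=-\log q>1$, which decreases as $q$ increases. Then $q\,w'(q)=\alpha t^{\alpha-1}e^{-t^\alpha}$ is positive and strictly decreasing in $t$. Multiplying by $1/q=e^t$ and taking the logarithmic derivative gives
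\[
\frac{d}{dt}\log w'(q)=(1-\alpha)(1-t^{-1})+\alpha(1-t^{\alpha-1}),
\]
which is nonnegative, and positive if $\alpha<1$.
\end{proof}

Define the players' \emph{marginal returns} on asset $i$ by
\begin{align*}
D_i(x,y)&=-L_i\,\partial_x\, w_\cD(p_i(x,y)),\\
A_i(x,y)&=G_i\,\partial_y\, w_\cA(p_i(x,y)).
\end{align*}
The next lemma takes the place of the second derivative computations in~\cite[Lemmas~1 and~2]{abdallah}.

\begin{lemma}\label{lem:marg}
Under Assumption~\ref{ass}, in the region $y>0$:
\begin{itemize}
\item[(i)] $D_i$ and $A_i$ are positive and strictly decreasing in $x$, and $D_i$ is increasing in $y$.
\item[(ii)] $A_i$ is nonincreasing in $y$. It is strictly decreasing in $y$ if $p_i$ is strictly concave in $y$ or $\alpha_\cA<1$.
\end{itemize}
\end{lemma}
\begin{proof}
With $p=p_i$, the chain rule gives
\[
D_i=L_i\,\big[p\,w_\cD'(p)\big]\,\frac{-p_x}{p},\qquad
A_i=G_i\,\big[p\,w_\cA'(p)\big]\,\frac{p_y}{p},
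\]
and all factors are positive.

(i) By Lemma~\ref{lem:w}, the brackets strictly decrease in $x$ and increase in $y$. Both fractions are nonincreasing in $x$, by (b) and (d) respectively. The first is nondecreasing in $y$ by (d).

(ii) In $A_i=G_i\,w_\cA'(p)\,p_y$, the factors $w_\cA'(p)$ and $p_y$ are nonincreasing in $y$, by Lemma~\ref{lem:w} and (c). Under either extra hypothesis, one of them is strictly decreasing.
\end{proof}

At $y=0$ we have $D_i(x,0)=0$, and $A_i(x,0)$ is a right derivative. By the mean value theorem it equals $\lim_{y\downarrow0}A_i(x,y)\in(0,\infty]$. Hence $A_i$ is positive and nonincreasing in $y$ on all of $[0,\infty)$.

Existence now follows in the standard way, as in~\cite[Theorem~1]{abdallah}.

\begin{theorem}\label{thm:exist}
Under Assumption~\ref{ass}, the game has a PNE.
\end{theorem}
\begin{proof}
A two-player game has a PNE if its strategy sets are nonempty compact convex subsets of Euclidean space, and each payoff is jointly continuous and concave in that player's own strategy~\cite[Theorem~1]{rosen}. The sets $X,Y$ are of this kind, and $-C_\cD$ and $U_\cA$ are continuous. They are concave in $\bx$ and $\by$, respectively, because each $D_i$ is nonincreasing in $x$ and each $A_i$ is nonincreasing in $y$.
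\end{proof}

\section{Uniqueness of PNE}
We now prove the main theorem.

\begin{theorem}\label{thm:unique}
Suppose that Assumption~\ref{ass} holds and $P>0$. Then all PNE have the same defense investment $\bx$. If, in addition, every $p_i$ is strictly concave in $y$ or $\alpha_\cA<1$, then the game has exactly one PNE.
\end{theorem}
\begin{proof}
At a PNE $(\bx,\by)$, write $D_k$ and $A_k$ for the marginal returns at $(x_k,y_k)$, and put $\lambda=\max_l D_l$. Neither player gains by moving a small amount from one asset to another, so
\begin{equation}\label{eq:foc}
x_k>0\Rightarrow D_k=\lambda,\qquad
y_k>0\Rightarrow A_k=\max_l A_l.
\end{equation}
The attacker spends all of $P$, since every $A_k$ is positive. Some $y_k$ is therefore positive, so $\lambda>0$ and the defender spends all of $B$.

Take two PNE $(\bx,\by)$ and $(\bx',\by')$, and mark the quantities of the second with primes. Label the two so that $\lambda\le\lambda'$. We claim that, for every asset $k$,
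\begin{equation}\label{eq:key}
x_k'>x_k\ \Rightarrow\ y_k'>y_k.
\end{equation}
Indeed, $x_k'>x_k$ gives $D_k'=\lambda'>0$ by \eqref{eq:foc}, and so $y_k'>0$. If $y_k'\le y_k$, Lemma~\ref{lem:marg}(i) would give $\lambda'=D_k'<D_k\le\lambda$, contrary to the labeling.

Suppose that $\bx\ne\bx'$. The defense totals are equal, so some asset $i$ has $x_i'>x_i$, and then $y_i'>y_i$ by \eqref{eq:key}. The attack totals are equal, so some asset $j$ has $y_j'<y_j$, and then $x_j'\le x_j$ by \eqref{eq:key}. In particular $y_i'>0$ and $y_j>0$. Lemma~\ref{lem:marg} gives $A_i'<A_i(x_i,y_i')\le A_i$ and $A_j\le A_j(x_j',y_j)\le A_j'$. Combining these with \eqref{eq:foc}, we obtain
\[
A_i'<A_i\le A_j\le A_j'\le A_i',
\]
a contradiction. Thus $\bx=\bx'$.

Both $\by$ and $\by'$ now maximize $U_\cA(\bx,\cdot)$ on the convex set $Y$. Under either extra hypothesis this function is strictly concave by Lemma~\ref{lem:marg}(ii), so $\by=\by'$. A PNE exists by Theorem~\ref{thm:exist}.
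\end{proof}

\begin{remark}
Theorem~\ref{thm:unique} contains~\cite[Theorem~2]{abdallah} under the conventions used in that paper's proofs. The proof of Lemma~2 there takes the concavity in (c) to mean $p_{yy}<0$, which implies our extra hypothesis. The proof of Theorem~2 there uses strict convexity of the defender's cost, which is impossible when $P=0$. The further hypothesis of~\cite{abdallah}, that $L_1\ge\dots\ge L_n$ and $G_1\ge\dots\ge G_n$, is not needed.
\end{remark}

\section{Examples}
In this section, we examine the hypotheses of Theorem~\ref{thm:unique} and the earlier proof. The examples are not used in the proofs above. All of them have $n=2$ and $\alpha_\cD=\alpha_\cA=1$.

\subsection{Effect of a Zero Attack Budget}
If $P=0$ and $B>0$, then $\by=\mathbf{0}$ and the defender's cost vanishes identically. Every pair $(\bx,\mathbf{0})$ with $\bx\in X$ is a PNE. Hence the condition $P>0$ cannot be omitted.

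\subsection{Effect of Weak Concavity}
Xu and Lui~\cite{xu} found multiple equilibria in their game when strict concavity fails, and the same can happen here. Let $B=P=1$, $L_1=G_1=e$ and $L_2=G_2=1$. Let $p_i(x,y)=e^{-x-1}h(y)$, where
\[
h(y)=\begin{cases}y/3,&0\le y\le1,\\ (1+\tanh(y-1))/3,&y>1.\end{cases}
\]
The function $h$ is twice continuously differentiable, strictly increasing, concave and less than $2/3$, so Assumption~\ref{ass} holds.

Against $\bx=(1,0)$, the attacker's utility is $(y_1+y_2)/(3e)$, so every $\by=(s,1-s)$ with $s\in[0,1]$ is a best response. For $s\ge1/2$ we have $D_1=s/(3e)\ge(1-s)/(3e)=D_2$, so $\bx$ is a best response to $\by$ by convexity of the cost. There is thus a continuum of PNE, all with the same defense.

\subsection{Effect of Unequal Valuations on Rosen's Condition}\label{sec:rosen}
The proof in~\cite{abdallah} seeks $r_1,r_2>0$ such that $M=J+J^{T}$ is negative definite, where $J$ is the Jacobian of $(-r_1\nabla_{\bx}C_\cD,\ r_2\nabla_{\by}U_\cA)$. It chooses the weights to make the coefficients of the cross terms $u_iu_{n+i}$ in $\mathbf{u}^TM\mathbf{u}$ nonpositive. This does not suffice, since $u_iu_{n+i}$ can have either sign.

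In general, no other choice of weights repairs this step. Take $p_i(x,y)=e^{-x-1}(1-e^{-y})$, the function used in the simulations of~\cite{abdallah}. The principal submatrix of $M$ belonging to asset $i$ is
\[
\begin{bmatrix}
-2r_1L_i\,p_{xx}&(r_2G_i-r_1L_i)\,p_{xy}\\
(r_2G_i-r_1L_i)\,p_{xy}&2r_2G_i\,p_{yy}
\end{bmatrix},
\]
and its determinant is $e^{-2(x_i+y_i+1)}$ times
\[
4r_1r_2L_iG_i\,(e^{y_i}-1)-(r_2G_i-r_1L_i)^2 .
\]
This is negative for small $y_i>0$ unless $r_1L_i=r_2G_i$. For the commonly ordered values $(L_1,L_2)=(2,1)$ and $(G_1,G_2)=(3,1)$, that equality cannot hold on both assets. With $B=P=1$, every choice of weights therefore leaves $M$ indefinite at some feasible point. Theorem~\ref{thm:unique} still applies, and this game has a unique PNE.

\section{Conclusion}
This paper gave an elementary proof that the Behavioral Multi-Target Security Game has a unique PNE under Assumption~\ref{ass}, provided that the attack budget is positive and that either the success probabilities are strictly concave in the attack investment or $\alpha_\cA<1$. The players' asset values may be arbitrary positive numbers. Apart from its continuity, the Prelec function enters only through Lemma~\ref{lem:w}, so that lemma is the place to start in treating other models of probability weighting.

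\end{document}
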